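# A calibration plateau for coherent predictors of heterogeneous treatment effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** From $\ell$ observations, causal isotonic calibration gives a treatment effect predictor a squared calibration error of order $\ell^{-2/3}$, and inflates its root mean squared error by order $\ell^{-1/3}$. We determine how far this can be improved when the effect is reported as the difference of two predicted outcomes and every linear contrast of the two must be calibrated. If an inflation $h\gtrsim\ell^{-1/3}$ is allowed, the minimax calibration error is $\min\{\ell^{-2/3},\ell^{-1}h^{-3/2}\}$, up to logarithmic factors in the second term. The rate $\ell^{-2/3}$ is thus attainable for all contrasts at once, but improving it by a large enough constant factor raises the necessary inflation from at most order $\ell^{-1/3}$ to at least $\ell^{-2/9}$. A polynomial jump occurs even if only the two outcomes and their difference must be calibrated. No jump occurs for the effect alone. The lower bounds hold in randomized trials, and the matching calibrators are doubly robust.

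## 1 Introduction

A predicted treatment effect is seldom reported by itself. A patient is usually told a risk without treatment, $Z^{(0)}$, and a risk with treatment, $Z^{(1)}$, and expects the predicted effect to be their difference. Other linear combinations matter as well. A convex combination predicts the outcome of a policy that treats a given fraction of patients, and the sign of $Z^{(1)}-\lambda Z^{(0)}$ says whether the predicted relative risk exceeds $\lambda$. Each of these quantities should be calibrated. Calibrating them separately gives numbers that no longer add up, so we ask for a single pair of predictions whose contrasts are all calibrated. We call such a pair *coherent*.

For the effect alone, van der Laan, Ulloa-Pérez, Carone and Luedtke (2023) proposed isotonic regression of doubly robust pseudo-outcomes on the initial predictions. Their Theorems 1 and 3 give calibration error $O_P(\ell^{-2/3})$ and root mean squared error (MSE) inflation $O_P(\ell^{-1/3})$, apart from a nuisance remainder. They also point out that calibrating each arm does not calibrate the difference. In their scalar problem, $\ell^{-2/3}$ is one point on a smooth trade-off: coarser bins divide the calibration error by any factor and multiply the inflation by the same factor.

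We show that for coherent predictors the same rate is a barrier. The table gives the minimax calibration error when an inflation $h\gtrsim \ell^{-1/3}$ is allowed.

| Contrasts to be calibrated | Minimax calibration error |
|---|---|
| The effect alone (benchmark) | $\ell^{-1}h^{-1}$ |
| Both arms and the effect | $\ell^{-2/3}$ for $h\le\ell^{-1/4}$; at least $\ell^{-1}h^{-4/3}$ for larger $h$ |
| All linear contrasts | $\ell^{-2/3}$ for $h\le\ell^{-2/9}$; $\ell^{-1}h^{-3/2}$, up to logarithms, for larger $h$ |

Over a polynomially wide range of $h$, giving up accuracy improves calibration by no more than a constant factor.

Several lines of work are close to ours. Whitehouse et al. (2024) reduce causal calibration to ordinary calibration of pseudo-outcomes. For scalar predictors, Gupta and Ramdas (2021) and Rossellini et al. (2026) give distribution-free guarantees for binning and isotonic regression, and Hu, Tian and Yang (2026) find the optimal horizon for online recalibration with small excess loss. Collina et al. (2026) and Huang et al. (2026) prove sharp lower bounds for multicalibration, where the difficulty comes from subgroups or from conditioning on the whole prediction vector. For vector predictions, Zhao et al. (2021) and Noarov et al. (2023) avoid the cost of joint calibration by using restricted families of tests. The closest notion to ours is the projected smooth calibration of Gopalan, Hu and Rothblum (2024), which tests linear projections against Lipschitz functions. They study computational complexity, whereas we condition on the exact value of each projection and study the optimal statistical trade-off. To our knowledge, neither the plateau nor the exponent $3/2$ has appeared before.

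Section 2 defines the problem, and Section 3 describes two calibrators. Section 4 states the results. Section 5 presents the examples behind the lower bounds. All proofs are in the Appendix.

## 2 Statistical Setup

### 2.1 Notation and Definitions

A data unit is $O=(W,A,Y)\sim P$, with covariates $W\in\mathcal W$, treatment $A\in\{0,1\}$ and outcome $Y$. Let $\pi_0(w)=P(A=1\mid W=w)$ and $\mu_0(a,w)=E(Y\mid A=a,W=w)$, and write $\mu_0(w)=(\mu_0(0,w),\mu_0(1,w))$. Under the usual identification assumptions, $\mu_0(w)$ is the pair of conditional mean potential outcomes. We are given an initial predictor $\nu:\mathcal W\to[0,1]^2$ of $\mu_0$ and independent calibration observations $O_1,\dots,O_\ell$ from $P$.

A *randomized predictor* is a Markov kernel from $\mathcal W$ to $\mathbb R^2$. We identify it with the prediction $Z=(Z^{(0)},Z^{(1)})$ that it draws for a new unit $W$. Deterministic predictors are a special case. The symbol $E$ averages over the new unit and this draw, with the calibration data fixed. The symbol $\mathbb E$ averages over the calibration data and any randomness used in fitting. We write $|\cdot|$ for the Euclidean norm and $\|V\|^2=E|V|^2$.

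### 2.2 Measuring Calibration Across Contrasts

For a unit vector $c\in\mathbb R^2$ and a set $\mathcal C$ of unit vectors, define

$$\mathrm{CAL}_c(Z)=\big\|E[c\cdot\mu_0(W)\mid c\cdot Z]-c\cdot Z\big\|^2,\qquad \mathrm{CAL}_{\mathcal C}(Z)=\sup_{c\in\mathcal C}\mathrm{CAL}_c(Z).$$

Let $q=(-1,1)/\sqrt2$. Then $2\,\mathrm{CAL}_q(Z)$ is the calibration measure of van der Laan et al. (2023) for the effect predictor $Z^{(1)}-Z^{(0)}$. We consider three sets of contrasts: $\{q\}$, the set $\mathcal C_3=\{(1,0),(0,1),q\}$, and the whole unit circle $\mathbb S$.

Accuracy is measured by $\mathrm{MSE}(Z)=\|Z-\mu_0(W)\|^2$. The *inflation* of a fitted predictor is

$$\mathrm{INF}(Z)=\{\mathbb E\,\mathrm{MSE}(Z)\}^{1/2}-\mathrm{MSE}(\nu)^{1/2}.$$

### 2.3 Calibrating Predictors: desiderata and a classical benchmark

A calibrator maps $\nu$ and the data to a randomized predictor. Following van der Laan et al. (2023), we ask two things of it.

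- **Property 1:** $\mathbb E\,\mathrm{CAL}_{\mathcal C}(Z)$ is small.
- **Property 2:** $\mathrm{INF}(Z)$ is small.

Let $\mathcal P$ be the set of distributions with $\mathcal W=[0,1]$, $Y\in[0,1]$ and $\pi_0\equiv1/2$. A calibrator is *$h$-accurate* if $\mathrm{INF}(Z)\le h$ for every $P\in\mathcal P$ and every $\nu$. The minimax calibration error is

$$R_\ell(h;\mathcal C)=\inf_{h\text{-accurate calibrators}}\ \sup_{P\in\mathcal P,\ \nu}\ \mathbb E\,\mathrm{CAL}_{\mathcal C}(Z).$$

Throughout, $C$ and $\kappa$ denote large and small positive constants. The scalar case is settled by histogram binning and serves only as a benchmark.

**Proposition 1 (The effect alone).** *For $C\ell^{-1/3}\le h\le1$, we have $R_\ell(h;\{q\})\asymp \ell^{-1}h^{-1}$.*

## 3 Coherent Causal Calibration

Let $\pi_m$ and $\mu_m$ estimate $\pi_0$ and $\mu_0$ from a separate training sample, with $\eta\le\pi_m\le1-\eta$. Write $\pi_m(1\mid w)=\pi_m(w)=1-\pi_m(0\mid w)$. Both calibrators use the doubly robust pseudo-outcome $\chi=(\chi^{(0)},\chi^{(1)})$, where

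$$\chi^{(a)}(O)=\mu_m(a,W)+\frac{1(A=a)}{\pi_m(a\mid W)}\{Y-\mu_m(a,W)\}.$$

Under the conditions of Section 4, $\chi$ lies in the square $Q=[-1-1/\eta,\,1+1/\eta]^2$. Let $D$ be the diameter of $Q$.

The first calibrator attains the rate $\ell^{-2/3}$. It combines fixed-point forecasting (Vovk, Takemura and Shafer, 2005; Kakade and Foster, 2008) with added noise, which turns calibration against smooth tests into calibration given exact values (Błasiok and Nakkiran, 2024; Hartline, Wu and Yang, 2025). It uses a countable family $\mathcal F$ of tests $F:\mathcal W\times Q\to\mathbb R^2$ with weights $\omega(F)$, specified in the proof of Theorem 2.

**Algorithm 1 (Forecast and smooth).**

1. For $t=1,\dots,\ell$, set
$$V_t(w,x)=\sum_{F\in\mathcal F}\omega(F)\prod_{i<t}\{1+\zeta_i(F)\}\,F(w,x).$$
Choose $x_t(w)\in Q$ such that $V_t(w,x_t(w))\cdot(y-x_t(w))\le0$ for all $y\in Q$. Set $\zeta_t(F)=F(W_t,x_t(W_t))\cdot\{\chi(O_t)-x_t(W_t)\}$.
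2. For a new unit, draw $T$ uniformly from $\{1,\dots,\ell\}$ and set $X=x_T(W)$.
3. Output $Z=X+\ell^{-1/3}\xi$, where $\xi\in\mathbb R^2$ is independent with density proportional to $\exp(-\sqrt{1+|x|^2})$.

Added noise is itself a source of miscalibration, so going below $\ell^{-2/3}$ takes a different idea. The second calibrator divides the population into cells and merges cells whose estimated means are close. Among the remaining cells, it finds triples whose estimated means are far from collinear. It mixes each triple so that the predictions are spread out in every direction, yet each prediction equals the estimated mean of the units that receive it. For a triangle, let $H$ denote its longest side and $b$ its shortest altitude.

**Algorithm 2 (Merge and blend).** The input is an integer $K\ge1$. Set $\varepsilon=K^{-2/3}$, and let $C_0$ be the constant of Lemma 10.

1. Split the data into $\lceil4\log\ell\rceil+1$ batches of equal size $n$, discarding any remainder. Divide $[0,1]^2$ into $\lceil1/\varepsilon\rceil^2$ equal squares. Their preimages under $\nu$ are the initial active cells.
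2. For each batch except the last, run one round.
   - (a) For each active cell $i$, compute its frequency $\tilde p_i$ and its average pseudo-outcome $v_i$ in this batch. Move cells with $\tilde p_i<\varepsilon^4$ to a pool.
   - (b) Sort the other cells into classes $\{i:\tilde p_i\in[p,2p)\}$, for $p=1,\frac12,\frac14,\dots$. If a class has $N\le C_0K$ cells, retire each of them as a *single*.
   - (c) For each other class, set $g=\varepsilon/\sqrt{Np}$. Take a maximal matching among pairs with $|v_i-v_j|\le g$, and merge each matched pair into one active cell.
   - (d) While at least $N/2$ unmatched cells of the class remain, retire the *triple* of them whose triangle $(v_i,v_j,v_k)$ maximizes $b/H^2$. The rest stay active.
3. Retire the union of the pool as one single. From the last batch, compute a new average $\hat v_i$ for every retired cell. For a unit in a single $i$, output $\hat v_i$.
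4. For a triple, with its cells labeled $1,2,3$, set
$$\alpha_i=\frac{\tilde p_i}{\tilde p_1+\tilde p_2+\tilde p_3},\qquad\theta=\frac{g^2}{2H^2},\qquad s=\frac{\theta b}{10},\qquad z_j=(1-\theta)v_j+\theta\sum_i\alpha_iv_i .$$
Let $U_j$ be the uniform law on the disc with center $z_j$ and radius $s$. Let $\hat\rho=\sum_j\hat\alpha_jU_j$, where $\sum_j\hat\alpha_j=1$ and $\sum_j\hat\alpha_jz_j=\sum_i\alpha_i\hat v_i$. Let $\hat\lambda_i(z)$ be the barycentric coordinates of $z$ with respect to $\hat v_1,\hat v_2,\hat v_3$. For a unit in cell $i$, draw $Z$ from $\alpha_i^{-1}\hat\lambda_i(z)\,\hat\rho(dz)$.

Empty averages are set to $0$. If step 4 fails to define probability measures, the algorithm outputs the constant $0$.

## 4 Large-Sample Theoretical Properties

The upper bounds require the following conditions. They do not require bounded variation of any calibration function.

**Condition 1 (boundedness).** $Y$ and the coordinates of $\nu$ and $\mu_m$ take values in $[0,1]$.

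**Condition 2 (positivity).** $\eta\le\pi_m\le1-\eta$ for a constant $\eta>0$.

**Condition 3 (independence).** $\nu$, $\pi_m$ and $\mu_m$ do not depend on the calibration data, and are treated as fixed.

Let $r_m=\|(\pi_m-\pi_0)(\mu_m-\mu_0)\|$. In Theorems 2 and 3, $C$ and the threshold for $\ell$ depend only on $\eta$.

**Theorem 2 (The oracle rate extends to all contrasts).** *Under Conditions 1–3, for all large $\ell$, Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{CAL}_{\mathbb S}(Z)\le C(\ell^{-2/3}+r_m^2),\qquad\mathrm{INF}(Z)\le C(\ell^{-1/3}+r_m).$$

These are the orders that causal isotonic calibration achieves for one contrast. At this point of the trade-off, coherence costs only a constant factor.

**Theorem 3 (Faster calibration at a higher price).** *Under Conditions 1–3, for all large $\ell$ and $1\le K\le\ell^{1/3}/\log\ell$, Algorithm 2 satisfies*

$$\mathbb E\,\mathrm{CAL}_{\mathbb S}(Z)\le C\Big(\frac{K\log^4\ell}{\ell}+r_m^2\Big),\qquad\mathrm{INF}(Z)\le C\big(K^{-2/3}\log\ell+r_m\big).$$

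For comparison, the standard bound for binning the plane into $K$ squares has inflation $K^{-1/2}$. The next theorem shows that the exponent $2/3$ in Theorem 3 is optimal.

**Theorem 4 (Lower bounds).** *There is a universal $\kappa>0$ such that, for all $\ell\ge1$ and $0<h\le1$,*

$$R_\ell(h;\mathbb S)\ge\kappa\min\{\ell^{-2/3},\ \ell^{-1}h^{-3/2}\},\qquad R_\ell(h;\mathcal C_3)\ge\kappa\min\{\ell^{-2/3},\ \ell^{-1}h^{-4/3}\}.$$

Together, these theorems give our main result.

**Theorem 5 (The calibration–accuracy frontier).** *For all large $\ell$ and $C\ell^{-1/3}\le h\le1$,*

$$\kappa\min\Big\{\ell^{-2/3},\frac1{\ell h^{3/2}}\Big\}\ \le\ R_\ell(h;\mathbb S)\ \le\ C\min\Big\{\ell^{-2/3},\frac{\log^6\ell}{\ell h^{3/2}}\Big\}.$$

*In particular, $R_\ell(h;\mathbb S)\asymp\ell^{-2/3}$ for $C\ell^{-1/3}\le h\le\ell^{-2/9}$. Also, $R_\ell(h;\mathcal C_3)\asymp\ell^{-2/3}$ for $C\ell^{-1/3}\le h\le\ell^{-1/4}$.*

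No logarithm is lost on the plateau. Calibration error $C\ell^{-2/3}$ is compatible with inflation $C\ell^{-1/3}$. Any calibrator with worst-case error below $\kappa\ell^{-2/3}$ has worst-case inflation above $\ell^{-2/9}$, or above $\ell^{-1/4}$ if only $\mathcal C_3$ is required.

## 5 Least Favorable Data-Generating Mechanisms

The lower bounds use trials of the following form. Fix points $x_1,\dots,x_M\in[\frac14,\frac34]^2$ with $M\le\ell$. Let $W$ be uniform on $M$ values, labeled $1,\dots,M$, and let $\pi_0\equiv1/2$. Let $Y$ be binary, with

$$\nu(w)=x_w,\qquad\mu_0(w)=x_w+\delta\sigma_wq,\qquad\delta^2=\frac{M}{64\ell},\qquad\sigma\in\{-1,1\}^M. \tag{1}$$

The points are chosen in one of two ways, for an integer $L\ge1$.

**Scenario 1 (all contrasts).** Let $q^\perp=(1,1)/\sqrt2$ and $M=L^3$, and take

$$x_{ij}=(\tfrac12,\tfrac12)+\frac{i}{8L}\,q+\frac{j}{8L^2}\,q^\perp,\qquad0\le i<L,\quad0\le j<L^2 .$$

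The predicted effect takes only $L$ values, but the nearby contrast $q+q^\perp/L$ takes $L^3$ values.

**Scenario 2 (two arms and their difference).** Let $M=L^2$, and take

$$x_{ij}=(\tfrac14,\tfrac14)+\Big(\frac{i(L+1)}{2L^2},\ \frac{j}{2L}\Big),\qquad0\le i,j<L .$$

Each arm takes $L$ values, but their difference takes $L^2$ values.

The mechanism is the same in both scenarios. A contrast with few, well-separated values cannot be blurred without losing calibration. If it stays calibrated, it can move on average by only about $Lh^2$, which is far less than $h$ (Lemma 7). The contrast with many values is then also held in place, so its prediction reveals $W$. Calibrating a prediction that reveals $W$ requires estimating $M$ separate means, at a cost of order $M/\ell$ (Lemma 6).

## 6 Conclusion

For coherent predictors, the rate $\ell^{-2/3}$ of causal isotonic calibration can be extended to all linear contrasts at no loss in order. It cannot be improved without a polynomial increase in inflation. Beyond that increase, the optimal trade-off is $\ell^{-1}h^{-3/2}$, up to logarithms.

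Some questions remain. For $\mathcal C_3$ we have not found the exact end of the plateau, which lies between $\ell^{-1/4}$ and $\ell^{-2/9}$ up to logarithms. Our lower bounds cover deterministic and randomized predictors, but our upper bounds use randomization, and the deterministic frontier may be worse. Algorithm 1 establishes a rate and is not computationally efficient. We have not studied the optimality of the remainder $r_m$, or trials with more than two arms.

## References

- Błasiok, J. and Nakkiran, P. (2024). Smooth ECE: principled reliability diagrams via kernel smoothing. *ICLR*.
- Collina, N., Lu, J., Noarov, G. and Roth, A. (2026). The sample complexity of multicalibration. arXiv:2604.21923.
- Gopalan, P., Hu, L. and Rothblum, G. N. (2024). On computationally efficient multi-class calibration. arXiv:2402.07821.
- Gupta, C. and Ramdas, A. (2021). Distribution-free calibration guarantees for histogram binning without sample splitting. *ICML*.
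- Hartline, J., Wu, Y. and Yang, Y. (2025). Smooth calibration and decision making. *FORC*.
- Hu, L., Tian, K. and Yang, C. (2026). Optimal recalibration of an online predictor. arXiv:2607.19689.
- Huang, Z., Morgenstern, J., Roth, A. and Zhang, C. J. (2026). Instance-adaptive online multiclass multicalibration. arXiv:2610.15954.
- Jones, P. W. (1990). Rectifiable sets and the traveling salesman problem. *Inventiones Mathematicae* 102.
- Kakade, S. M. and Foster, D. P. (2008). Deterministic calibration and Nash equilibrium. *Journal of Computer and System Sciences* 74.
- Noarov, G., Ramalingam, R., Roth, A. and Xie, S. (2023). High-dimensional prediction for sequential decision making. arXiv preprint.
- Rossellini, R., Barber, R. F., Ren, Z. and Soloff, J. A. (2026). An analysis of binary isotonic regression: degrees of freedom and implications for calibration. arXiv:2607.27301.
- van der Laan, L., Ulloa-Pérez, E., Carone, M. and Luedtke, A. (2023). Causal isotonic calibration for heterogeneous treatment effects. arXiv:2302.14011.
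- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *AISTATS*.
- Whitehouse, J., Jung, C., Syrgkanis, V., Wilder, B. and Wu, Z. S. (2024). Orthogonal causal calibration. arXiv:2406.01933.
- Zhao, S., Kim, M., Sahoo, R., Ma, T. and Ermon, S. (2021). Calibrating predictions to decisions: a novel approach to multi-class calibration. *NeurIPS*.

## Appendix A. Technical proofs

### A.1 Notation and definitions

We write $x\lesssim y$ when $x\le Cy$ for a constant depending only on $\eta$, and we set $\Lambda=\log\ell$. Expectations of suprema are outer expectations.

Let $\bar\mu(w)=E(\chi\mid W=w)\in Q$. Its $a$-th coordinate differs from $\mu_0(a,w)$ by

$$\frac{\pi_0(a\mid w)-\pi_m(a\mid w)}{\pi_m(a\mid w)}\{\mu_0(a,w)-\mu_m(a,w)\},$$

so $\|\bar\mu-\mu_0\|\le r_m/\eta$. Replacing $\mu_0$ by $\bar\mu$ therefore changes $\mathrm{CAL}_c^{1/2}$ by at most $r_m/\eta$ and $\mathrm{INF}$ by at most $2r_m/\eta$. This is the usual reduction to pseudo-outcomes (see Whitehouse et al., 2024). We may thus prove Theorems 2 and 3 with $\bar\mu$ as the target and without $r_m$.

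For the lower bounds, give $\sigma$ in (1) the uniform prior. Let $\overline E$ average over $\sigma$, the data, the fitting randomness and the new unit. Set $\Delta^2=\overline E|Z-x_W|^2$. Since $\mathrm{MSE}(\nu)=\delta^2$, every $h$-accurate calibrator satisfies

$$\Delta\le h+2\delta. \tag{2}$$

### A.2 Technical lemmas

The first lemma is a version of Assouad's argument.

**Lemma 6.** *In model (1), let $c$ be a unit vector with $|c\cdot q|\ge1/2$. Suppose that $|c\cdot(x_w-x_{w'})|\ge\gamma$ for all $w\ne w'$, and that $\overline E|c\cdot(Z-x_W)|\le\gamma/16$. Then $\overline E\,\mathrm{CAL}_c(Z)\ge\delta^2/16$. If $M=1$, the conclusion holds without the hypotheses on $\gamma$.*

*Proof.* All outcome means lie in $[\frac18,\frac78]$. Flipping one sign therefore changes the law of the data by a Kullback–Leibler divergence of at most

$$\frac{\ell}{M}\cdot\frac{2\delta^2}{7/64}=\frac27.$$

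By Pinsker's inequality, the change in total variation is at most $1/2$.

The likelihood factorizes over $w$, so the signs are independent given the data. Let $u_w$ be the posterior variance of $\sigma_w$. The expected absolute posterior mean of $\sigma_w$ equals the total variation distance between the laws of the data given $\sigma_w=1$ and given $\sigma_w=-1$. By convexity this is at most $1/2$, so $\overline Eu_w\ge1/2$.

Condition on the data and the fitting randomness. Then $(W,Z)$ is independent of $\sigma$. Put $V=c\cdot Z$ and $a_w=P(W=w\mid V)$, which does not depend on $\sigma$. The calibration residual at $V$ is

$$\sum_wa_w\{c\cdot x_w+\delta(c\cdot q)\sigma_w\}-V .$$

Its posterior second moment is at least its posterior variance, which is at least $(\delta^2/4)\sum_wa_w^2u_w$. Since $0\le u_w\le1$,

$$\overline E\,\mathrm{CAL}_c(Z)\ge\frac{\delta^2}4\,\overline E[a_Wu_W]\ge\frac{\delta^2}4\Big\{\frac12-\overline E(1-a_W)\Big\}.$$

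By Markov's inequality, the point $c\cdot x_w$ nearest to $V$ identifies $W$ with probability at least $7/8$. The Bayes rule does at least as well, so $\overline E(1-\max_wa_w)\le1/8$. Hence

$$\overline E(1-a_W)=\overline E\Big(1-\sum_wa_w^2\Big)\le2\,\overline E\big(1-\max_wa_w\big)\le\frac14 .$$

If $M=1$, then $a_W=1$. ∎

**Lemma 7.** *In model (1), let $c$ be a unit vector such that distinct elements of $\Gamma=\{c\cdot x_w:1\le w\le M\}$ differ by at least $H$. Then*

$$\overline E|c\cdot(Z-x_W)|\le\{\overline E\,\mathrm{CAL}_c(Z)\}^{1/2}+\delta+8\Delta^2/H .$$

*Proof.* Let $V=c\cdot Z$ and $T=c\cdot x_W$, and let $[V]$ be a point of $\Gamma$ nearest to $V$. The distance $|T-[V]|$ is at most $2|V-T|$, and it is either zero or at least $H$. Therefore $|T-[V]|\le4(V-T)^2/H$.

With $f(V)=\operatorname{sign}(V-[V])$, we have $|V-[V]|\le(V-T)f(V)+|T-[V]|$. Thus

$$|V-T|\le(V-T)f(V)+8(V-T)^2/H .$$

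Finally, $|T-c\cdot\mu_0(W)|\le\delta$ and $E[\{V-c\cdot\mu_0(W)\}f(V)]\le\mathrm{CAL}_c(Z)^{1/2}$. Take expectations and apply Jensen's inequality. ∎

**Lemma 8.** *Let $\mathcal F$ be a countable family of measurable maps $F:\mathcal W\times Q\to\mathbb R^2$, continuous in the second argument, with $|F|\le1/(2D)$. Let $\omega>0$ satisfy $\sum_F\omega(F)\le1$. Then Algorithm 1 is well defined. There is a function $G\ge0$ of the data, with $\mathbb EG\le1$, such that for all $F\in\mathcal F$,*

$$E[F(W,X)\cdot\{\bar\mu(W)-X\}]\le2D^2\|F(W,X)\|^2+\frac{2\log\{1/\omega(F)\}+G}{\ell}.$$

*Proof.* We have $|\zeta_t|\le1/2$, so the series defining $V_t$ converges uniformly and $V_t(w,\cdot)$ is continuous. By Brouwer's theorem, $x\mapsto\mathrm{proj}_Q\{x+V_t(w,x)\}$ has a fixed point, and any fixed point satisfies the inequality in step 1. A measurable choice exists, because the fixed points form the zero set of a Carathéodory function on a compact set.

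That inequality makes $\sum_F\omega(F)\prod_{i\le t}\{1+\zeta_i(F)\}$ nonincreasing in $t$. Hence $\prod_{t\le\ell}\{1+\zeta_t(F)\}\le1/\omega(F)$ for every $F$.

Let $\mathbb E_{t-1}$ denote expectation given $O_1,\dots,O_{t-1}$. Since $(1+\zeta)^{-1}\le1-\zeta+2\zeta^2$ for $|\zeta|\le1/2$, the product

$$S(F)=\prod_{t\le\ell}\frac{\exp\{\mathbb E_{t-1}[\zeta_t(F)-2\zeta_t(F)^2]\}}{1+\zeta_t(F)}$$

has mean at most one. Set $G=\max\{0,\log\sum_F\omega(F)S(F)\}$, so that $\mathbb EG\le1$ and $S(F)\le e^G/\omega(F)$. Combining the two bounds,

$$\sum_t\mathbb E_{t-1}[\zeta_t(F)-2\zeta_t(F)^2]\le2\log\{1/\omega(F)\}+G .$$

Divide by $\ell$ and use the definition of $X$. ∎

For the next lemma, let $s=\ell^{-1/3}$. For measurable $f:\mathbb R\to[-D,D]$, define

$$\bar f(u)=Ef(u+s\xi_1),\qquad\Phi_f(u)=s+E|f(u+s\xi_1)|.$$

**Lemma 9.** *We have $s|\bar f'|\le\Phi_f$ and $s|\Phi_f'|\le\Phi_f$. There are finite sets $\mathcal L_1,\mathcal L_2,\dots$ of continuous functions on $[-D,D]$, all bounded by one constant, with $\log|\mathcal L_j|\lesssim2^{j/2}/s$ and the following property. Every $\bar f$ is a uniformly convergent sum $\sum_{j\ge1}2^{-j}\psi_j$ with $\psi_j\in\mathcal L_j$ and $|\psi_j|\lesssim\Phi_f$.*

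*Proof.* Differentiating the density of $\xi$ shows that the density $k$ of $\xi_1$ satisfies $|k'|\le k$ and $|k''|\le k$. Hence $|\bar f|$, $s|\bar f'|$, $s^2|\bar f''|$ and $s|\Phi_f'|$ are all at most $\Phi_f$.

Cut $[-D,D]$ into $J=\lceil2D/s\rceil$ equal intervals. On each interval, round $\sup\Phi_f$ up to a power of two, and call the resulting step function $\Psi$ the profile of $f$. Then $\Phi_f\le\Psi\le2e\,\Phi_f$. Adjacent values of $\Psi$ differ by a factor of at most four, and the first value has $O(\Lambda)$ possibilities. So there are $e^{O(1/s)}$ profiles.

Fix a profile, and give the corresponding functions $\bar f$ the norm $\sup|\bar f|/\Psi$. Functions on $[0,1]$ that are bounded by one, together with their first two derivatives, have uniform $\epsilon$-entropy $O(\epsilon^{-1/2})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Applying this on each interval gives a $2^{-j}$-net of our class, contained in the class, of log-cardinality $O(2^{j/2}/s)$. At level $j=0$, use the net $\{0\}$.

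Let $\mathcal L_j$ consist, over all profiles, of the functions $2^j(\phi-\phi')$, where $\phi$ and $\phi'$ lie in the nets of levels $j$ and $j-1$ and $|\phi-\phi'|\le3\cdot2^{-j}\Psi$. Telescoping along nearest net points proves the claim. ∎

The last lemma is a discrete form of a principle going back to Jones (1990): a set that is flat at all small scales is short.

**Lemma 10.** *There are constants $C_0\ge4$ and $\kappa>0$, depending only on $D$, with the following property. If $N'\ge2$ points of $Q$ have pairwise distances greater than $g$, and $N'g\ge C_0/2$, then three of them form a triangle with $b/H^2\ge\kappa N'g$.*

*Proof.* Let $\beta$ be the largest value of $b/H^2$ over all triples, with $\beta=0$ if there are none. Set $H_0=\min\{D,1/(8\beta)\}$.

Consider a subset of diameter $H$, attained at points $x$ and $y$. Every point of the subset projects onto the segment $xy$ and lies within $\beta H^2$ of it. The perpendicular bisector therefore splits the subset into two parts, each of diameter at most $H/2+2\beta H^2$.

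Start from a subset of diameter at most $H_0$ and split repeatedly. After $i$ splits, all diameters are at most $H_i$, where $H_{i+1}=(H_i/2)(1+4\beta H_i)$. Since $H_{i+1}\le3H_i/4$, we have $\sum_i4\beta H_i\le2$, and so $H_i\le e^22^{-i}H_0$. A part of diameter at most $g$ contains at most one point. If $H_0\ge g$, the subset therefore has $O(H_0/g)$ points.

Covering $Q$ by $O(H_0^{-2})$ sets of diameter $H_0$ gives $N'\lesssim1/(gH_0)$. If instead $H_0<g$, the same bound follows from the packing bound $N'\lesssim g^{-2}$, which applies because $g\le D$. In both cases $N'g\lesssim1+\beta$. The result follows for $C_0$ large. ∎

### A.3 Proofs of theorems

#### Proof of Theorem 2

Let $s=\ell^{-1/3}$, and let $\mathcal N$ be an $s^3$-net of $\mathbb S$ with $O(\ell)$ points. Let $\beta>0$ be a small constant, fixed below. The family $\mathcal F$ consists of $F_0(w,x)=\beta\{\nu(w)-x\}$ and, for each $j\ge1$, the tests

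$$F(w,x)=\beta\,\psi(c'\cdot x)\,c',\qquad\psi\in\mathcal L_j,\quad c'\in\mathcal N .$$

Give $F_0$ weight $1/2$, and share weight $2^{-j-1}$ equally among the tests of level $j$. At level $j$ we then have $\log(1/\omega)\lesssim2^{j/2}/s$. For small $\beta$, Lemma 8 applies.

*Calibration.* Fix the data and $c\in\mathbb S$. Let $f(u)=E[c\cdot\{\bar\mu(W)-X\}\mid c\cdot Z=u]$, which is bounded by $D$, and let $\mathcal E=\|f(c\cdot Z)\|^2$. Because $\xi$ is independent and rotation invariant,

$$\mathcal E=E[\bar f(c\cdot X)\,c\cdot\{\bar\mu(W)-X\}].$$

Choose $c'\in\mathcal N$ within $s^3$ of $c$. By the derivative bounds of Lemma 9, replacing $c$ by $c'$ in this display changes it by $O(s^2)$. The same bounds and Jensen's inequality give

$$\|\Phi_f(c'\cdot X)\|^2\lesssim\|\Phi_f(c\cdot X)\|^2\lesssim s^2+\mathcal E .$$

Expand $\bar f=\sum_j2^{-j}\psi_j$. Apply Lemma 8 to each test $\beta\psi_j(c'\cdot x)c'$, multiply by $2^{-j}/\beta$, and sum over $j$. This yields

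$$\mathcal E\le Cs^2+C\beta(s^2+\mathcal E)+\frac{C(s^{-1}+G)}{\beta\ell},$$

where $C$ does not depend on $\beta$. Choose $\beta$ so that $C\beta\le1/2$. Since $1/(s\ell)=s^2$, we obtain $\mathcal E\lesssim s^2+G/\ell$, uniformly in $c$. Finally, $\mathrm{CAL}_c(Z)^{1/2}\le\mathcal E^{1/2}+s\|\xi\|$. The calibration bound follows from $\mathbb EG\le1$.

*Accuracy.* Take $\beta$ small enough that also $4D^2\beta\le1$. Lemma 8 with $F_0$ gives

$$\|X-\bar\mu\|^2-\|\nu-\bar\mu\|^2=2E[(\nu-X)\cdot(\bar\mu-X)]-\|\nu-X\|^2\lesssim(1+G)/\ell .$$

The added noise increases the MSE by $s^2\|\xi\|^2$. Taking expectations and square roots gives $\mathrm{INF}(Z)\lesssim s$. ∎

#### Proof of Theorem 3

For a cell $i$, let $p_i$ be its probability and $\bar\mu_i$ the mean of $\bar\mu(W)$ over it. Note that $n\asymp\ell/\Lambda$ and $\varepsilon^4\ge\ell^{-8/9}$. There are at most $4\varepsilon^{-2}\le\ell$ cells at any time.

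**Step 1: the construction.** Consider a class treated in steps 2(c)–(d). Since $Np\le1$, we have $g\ge\varepsilon$. The unmatched estimates have pairwise distances greater than $g$, and $Ng\ge C_0K\varepsilon\ge C_0$. By Lemma 10, every retired triple has $b\gtrsim NgH^2$. Hence

$$s\gtrsim Ng^3\ge N\varepsilon^3=N/K^2\ge1/K. \tag{3}$$

If the class yields a triple, then packing also gives $Ng^2\lesssim1$.

If $u$ cells of the class are unmatched, at most $(N-u)/2+\min(u,N/2)\le3N/4$ cells stay active. So no cell is active after $\lceil4\Lambda\rceil$ rounds. Over all rounds there are $O(\Lambda^2)$ classes and $O(K\Lambda^2)$ singles.

**Step 2: concentration.** For a class with parameter $p$, let $\delta=\sqrt{\Lambda/(np)}$. For a retired cell, let $n_i$ be its count in the last batch and let $e_i=\bar\mu_i-\hat v_i$. Each batch is independent of the cells to which it is applied. By the inequalities of Bernstein and Hoeffding and a union bound, the following hold with probability at least $1-1/(2\ell)$.

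- Every cell moved to the pool has $p_i\le2\varepsilon^4$.
- Every cell in a class has $p_i/\tilde p_i=1+O(\delta)$ and $|v_i-\bar\mu_i|\lesssim\delta$.
- Every cell in a triple has $n_i\asymp np$ and $|e_i|\lesssim\delta$.
- Every single has $p_i|e_i|^2\lesssim\Lambda/n$.

We work on this event. Here $\delta=o(1)$ uniformly, because $p\ge\varepsilon^4/2$. Using $Npg^2=\varepsilon^2$, (3) and $K\le\ell^{1/3}/\Lambda$,

$$\frac{\delta^2}{g^2}=\frac{\Lambda N}{n\varepsilon^2}=o(1),\qquad\frac{\delta^2}{s^2}\lesssim\frac{\Lambda}{nN\varepsilon^2g^4}\le\frac{\Lambda K^4}{nN}\lesssim\frac1\Lambda. \tag{4}$$

**Step 3: one triple.** Let $\lambda_i$ be the barycentric coordinates with respect to $v_1,v_2,v_3$, and let $\rho=\sum_j\alpha_jU_j$. Each $\lambda_i$ is $(1/b)$-Lipschitz, each $\alpha_i$ is at least $1/5$, and $\theta\le1/2$. On disc $j$, it follows that $\lambda_i\ge\theta/10$ for all $i$, that $1-\lambda_j\le2\theta$, and that $|z-v_j|\le2\theta H$. In particular, the discs lie inside the triangle, and on them

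$$\sum_i\lambda_i(z)|v_i-z|\lesssim\theta H\le g,\qquad\sum_i\lambda_i(z)|v_i-z|^2\lesssim\theta H^2\le g^2. \tag{5}$$

The affine map $\mathsf T$ that sends each $v_i$ to $\hat v_i$ moves points of the triangle by $O(\delta)$, and its linear part is $I+O(\delta/b)$. Since $\hat\lambda_i\circ\mathsf T=\lambda_i$, we have $\hat\lambda_i=\lambda_i+O(\delta/b)$ on the discs. The triangle $z_1z_2z_3$ has shortest altitude at least $b/2$, and $\sum_j\alpha_jz_j=\sum_i\alpha_iv_i$. Hence $\hat\alpha_j=\alpha_j+O(\delta/b)$. By (4), $\delta/b=o(\theta)$. So, on the discs,

$$\hat\lambda_i/\lambda_i=1+o(1),\qquad d\hat\rho/d\rho=1+O(\delta/b). \tag{6}$$

The mean of $\hat\rho$ is $\sum_i\alpha_i\hat v_i$, so $\int\hat\lambda_i\,d\hat\rho=\alpha_i$. Step 4 of the algorithm therefore defines probability measures.

Put $\Gamma=(\tilde p_1+\tilde p_2+\tilde p_3)\rho$. Then

$$P(W\in\text{cell }i,\ Z\in dz)=\frac{p_i}{\tilde p_i}\,\hat\lambda_i(z)\,\frac{d\hat\rho}{d\rho}(z)\,\Gamma(dz).$$

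In particular, the law of $Z$ restricted to this triple is within a factor of two of $\Gamma$. Since $\sum_i\hat\lambda_i(z)(\hat v_i-z)=0$,

$$\sum_i\frac{p_i}{\tilde p_i}\hat\lambda_i(z)(\bar\mu_i-z)=\sum_i\hat\lambda_i(z)e_i+\sum_i\Big(\frac{p_i}{\tilde p_i}-1\Big)\hat\lambda_i(z)(\bar\mu_i-z).$$

By (4)–(6), the last sum is $O(\delta g)$, and the first sum on the right is $\sum_i\lambda_i(z)e_i+O(\delta^2/b)$. Given the cell, $Z$ is independent of $W$. Using (6) once more and $s\le b$, we obtain

$$E[\bar\mu(W)-Z;\ W\in\text{triple},\ Z\in dz]=\Big\{\sum_i\lambda_i(z)e_i+O\Big(\delta g+\frac{\delta^2}s\Big)\Big\}\Gamma(dz). \tag{7}$$

The functions $\lambda_i$ and the measure $\Gamma$ do not depend on the last batch.

**Step 4: calibration.** For each cell $i$ of each triple, let $\varphi_i(c,u)$ be the density at $u$ of the image of $\lambda_i\Gamma$ under $z\mapsto c\cdot z$. Summing over all such cells, set

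$$\varphi=\sum_i\varphi_i,\qquad S=\sum_i\varphi_i\,c\cdot e_i .$$

The quantity $\mathrm{CAL}_c(Z)^{1/2}$ is the supremum of $E[f(c\cdot Z)\,c\cdot\{\bar\mu(W)-Z\}]$ over $f$ with $\|f(c\cdot Z)\|\le1$. By (7) and the Cauchy–Schwarz inequality,

$$\mathrm{CAL}_c(Z)\lesssim\sum_{\text{singles}}p_i|e_i|^2+\sum_{\text{triples}}p\Big(\delta^2g^2+\frac{\delta^4}{s^2}\Big)+\int_{-D}^D\frac{S(c,u)^2}{\varphi(c,u)}\,du, \tag{8}$$

with $0/0=0$.

The first sum is $O(K\Lambda^3/n)$. Each class contributes to the second sum at most a constant times $(\Lambda/n)(Ng^2+\Lambda K^4/n)$, by (4). This is $O(K\Lambda/n)$, so the second sum is also $O(K\Lambda^3/n)$.

For the integral, (3) gives $\varphi_i\lesssim p/s\lesssim Kn_i/n$. Condition on the earlier batches and on the cell memberships in the last batch. The $\varphi_i$ are then fixed, and the $e_i$ are independent averages of $n_i$ bounded, centered vectors. For fixed $(c,u)$, Hoeffding's inequality gives

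$$S^2\lesssim\Lambda\sum_i\varphi_i^2/n_i\lesssim K\Lambda\varphi/n,$$

except with probability an arbitrarily large negative power of $\ell$.

To make this uniform, put $y_j=u-c\cdot z_j$ and note that

$$\varphi_i(c,u)=\sum_{j=1}^3\tilde p_j\,\frac{2\sqrt{(s^2-y_j^2)_+}}{\pi s^2}\,\lambda_i(z_j+y_jc).$$

Since $1/b\le1/s\lesssim K$, this function is $\frac12$-Hölder in $(c,u)$, with a constant polynomial in $\ell$. A union bound over a grid of polynomial size now gives

$$S^2\lesssim(K\Lambda/n)(\varphi+\ell^{-2})\quad\text{for all }(c,u),$$

outside a further event of probability $1/(2\ell)$. Where $\varphi<\ell^{-2}$, use instead $|S|\le D\varphi$. The integral in (8) is therefore $O(K\Lambda/n)$, uniformly in $c$. Altogether, $\mathrm{CAL}_{\mathbb S}(Z)\lesssim K\Lambda^4/\ell$.

**Step 5: accuracy.** Let $\bar\mu_{\rm init}$ and $\bar\mu_{\rm fin}$ be the cell-mean functions of the initial and final partitions. On each initial cell, $\nu$ is within $\sqrt2\,\varepsilon$ of a constant. Hence $\|\bar\mu-\bar\mu_{\rm init}\|\le\|\bar\mu-\nu\|+\sqrt2\,\varepsilon$.

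Merging cells $i$ and $j$ raises the squared error of the cell-mean function by

$$\frac{p_ip_j}{p_i+p_j}\,|\bar\mu_i-\bar\mu_j|^2\lesssim pg^2 .$$

Each class therefore contributes $O(Npg^2)=O(\varepsilon^2)$. The pool has probability at most $8\varepsilon^2$, so it also contributes $O(\varepsilon^2)$. It follows that $\|\bar\mu-\bar\mu_{\rm fin}\|\le\|\bar\mu-\nu\|+C\Lambda\varepsilon$.

By (4)–(6), each triple contributes $O(pg^2)$ to $\|Z-\bar\mu_{\rm fin}\|^2$, for a total of $O(\Lambda^2\varepsilon^2)$. The singles contribute $O(K\Lambda^4/\ell)$, which is also $O(\Lambda^2\varepsilon^2)$. Thus $\|Z-\bar\mu\|\le\|\nu-\bar\mu\|+C\Lambda\varepsilon$.

The excluded events have total probability at most $1/\ell$, and $Z\in Q$ always. They add at most $D^2/\ell$ to the expected calibration error and to the expected MSE, which is absorbed in both bounds. ∎

#### Proof of Theorem 4

Fix $\kappa_0=1/128$. An $h$-accurate calibrator is also $h'$-accurate for every $h'\ge h$, so we may increase $h$.

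*All contrasts.* We may assume $h\ge\ell^{-2/9}$. Let $L=\lfloor\kappa_0h^{-1/2}\rfloor$. If $L=0$, then $h$ is bounded below, and Lemma 6 with $M=1$ gives the claim. Otherwise use Scenario 1. We have $h\le\kappa_0^2L^{-2}$ and $\sqrt\ell\ge h^{-9/4}\ge(L/\kappa_0)^{9/2}$. With (2), this gives

$$\delta\le\tfrac12\kappa_0^2L^{-3},\qquad\Delta\le2\kappa_0^2L^{-2}.$$

Suppose that $\overline E\,\mathrm{CAL}_q(Z)\le\delta^2$. Lemma 7 with $H=1/(8L)$ yields

$$\overline E\,|(q+q^\perp/L)\cdot(Z-x_W)|\le2\delta+64L\Delta^2+\frac\Delta L\le\frac{4\kappa_0^2}{L^3}\le\frac1{16}\cdot\frac1{8L^3}.$$

Up to a common shift, $(q+q^\perp/L)\cdot x_{ij}=(iL^2+j)/(8L^3)$. These numbers differ pairwise by at least $1/(8L^3)$. The unit vector $c$ proportional to $q+q^\perp/L$ has $c\cdot q\ge1/2$, so Lemma 6 gives $\overline E\,\mathrm{CAL}_c(Z)\ge\delta^2/16$.

Whether or not the supposition holds, we conclude that

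$$\overline E\,\mathrm{CAL}_{\mathbb S}(Z)\ge\frac{\delta^2}{16}=\frac{L^3}{1024\,\ell}\gtrsim\frac1{\ell h^{3/2}} .$$

The worst case over $\sigma$ is at least this average.

*Three contrasts.* We may assume $h\ge\ell^{-1/4}$. Let $L=\lfloor\kappa_0h^{-2/3}\rfloor$, treat $L=0$ as before, and otherwise use Scenario 2. Now $h\le\kappa_0^{3/2}L^{-3/2}$ and $\sqrt\ell\ge(L/\kappa_0)^3$, so

$$\delta\le\tfrac18\kappa_0^3L^{-2},\qquad\Delta\le2\kappa_0^{3/2}L^{-3/2}.$$

Suppose that both arms have average calibration error at most $\delta^2$. Applying Lemma 7 to each arm with $H=1/(2L)$ gives

$$\overline E\,|(-1,1)\cdot(Z-x_W)|\le4\delta+32L\Delta^2\le\frac{129\,\kappa_0^3}{L^2}\le\frac1{16}\cdot\frac1{2L^2}.$$

We have $(-1,1)\cdot x_{ij}=\{jL-i(L+1)\}/(2L^2)$. The numerators are distinct integers, because their residue modulo $L$ determines $i$. Lemma 6 with $c=q$ therefore gives $\overline E\,\mathrm{CAL}_q(Z)\ge\delta^2/16$. In every case,

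$$\overline E\,\mathrm{CAL}_{\mathcal C_3}(Z)\ge\frac{L^2}{1024\,\ell}\gtrsim\frac1{\ell h^{4/3}} .\qquad∎$$

#### Proof of Theorem 5

The lower bounds are Theorem 4. On $\mathcal P$, take $\pi_m=1/2$ and $\mu_m=0$, so that $r_m=0$. Theorem 2 gives

$$R_\ell(h;\mathcal C_3)\le R_\ell(h;\mathbb S)\lesssim\ell^{-2/3}\qquad\text{for }h\ge C\ell^{-1/3}.$$

Next let $K=\lceil(C\Lambda/h)^{3/2}\rceil$, with $C$ as in Theorem 3. If $K\le\ell^{1/3}/\Lambda$, that theorem gives $R_\ell(h;\mathbb S)\lesssim\Lambda^{11/2}/(\ell h^{3/2})$. Otherwise $\ell^{-2/3}<K\Lambda/\ell\lesssim\Lambda^{5/2}/(\ell h^{3/2})$, and the previous bound suffices. ∎

#### Proof of Proposition 1

For the upper bound, take $\pi_m=1/2$ and $\mu_m=0$. Cut the range of $q\cdot\nu$ into $J\asymp1/h$ bins of length at most $h/2$. Replace $q\cdot\nu$ by the average of $q\cdot\chi$ in its bin, or by $0$ if the bin is empty, and leave $q^\perp\cdot\nu$ unchanged. In a bin of probability $p$, the estimated mean has expected squared error $O(1/(\ell p))$. The expected calibration error is therefore $O(J/\ell)$. The inflation is at most $h/2+O(\sqrt{J/\ell})$, which is at most $h$ when $h\ge C\ell^{-1/3}$.

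For the lower bound, let $M=\max\{1,\lfloor\kappa_0/h\rfloor\}$ and $x_w=(\frac12,\frac12)+wq/(4M)$. If $M>1$, then (2) and $h\ge\ell^{-1/3}$ give $\Delta\le2\kappa_0/M=1/(64M)$. Lemma 6 with $c=q$ and $\gamma=1/(4M)$ yields the bound $M/(1024\,\ell)$, as it also does when $M=1$. ∎
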